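# Stability of the intersection of the boundaries of solution sets of semi-infinite systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the constraints of an optimization model are grouped in $k$ blocks, the points at which every block is binding form the intersection of the boundaries of $k$ solution sets. This paper asks whether such points survive all sufficiently small perturbations of the data. We consider blocks in $\mathbb R^n$ with a bounded solution set and a strong Slater point, each block being either a single convex inequality or a linear semi-infinite system with a bounded convex set of coefficients. For three blocks and $n\ge3$, the intersection is stably non-empty if and only if the solution sets have a common interior point and a certain weighted graph, defined on the extreme points of the polar of their intersection, has a negative cycle. For rational polytopes this can be tested in polynomial time. For every $k\ge4$ the same question is algorithmically undecidable, already for rational polytopes in $\mathbb R^{k+5}$, and no algorithm approximates the corresponding distance to ill-posedness.

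*MSC:* 90C34; 49K40; 52A20; 03D35

*Keywords:* Boundary mapping; Stability theory; Semi-infinite systems; Negative cycles; Undecidability

## 1. Introduction

Constraint systems often come in blocks, each with its own solution set. Goberna, Larriqueta and Vera de Serio [8] studied when the intersection of these sets stays non-empty, or stays empty, under small perturbations of the data. For linear systems they also expressed the distance to ill-posedness by means of [2]. The number of blocks plays no essential role in their results.

The relative position of several sets also involves their boundaries. The boundary of one solution set was studied in [7,9], and it enters [8, Example 3] as a counterexample. However, the sufficient conditions of [8] for a stably non-empty intersection require a convex-valued mapping with interior points, so they do not apply to several boundaries. We ask when the existence of a common *boundary* point is stable. This question does not seem to have been considered, and its answer depends sharply on the number of blocks.

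A *block* is a system $\{f_t(x)\le0,\ t\in T\}$, where $T$ is arbitrary and each $f_t:\mathbb R^n\to\mathbb R$ is convex. We use the two parameter spaces of [8]. The space $Y_C$ consists of the convex systems with index set $T$, with the topology of convergence uniform in $t\in T$ and in $x$ on bounded sets. Its subspace $Y_L$ consists of the linear systems $\{a_t'x\le b_t,\ t\in T\}$ and carries the distance
$$d(y,\tilde y)=\sup_{t\in T}\|(a_t,b_t)-(\tilde a_t,\tilde b_t)\|,$$
where $\|\cdot\|$ is the Chebyshev norm. On products we take the maximum of the distances. If $\mathcal F$ is the feasible set mapping, we put
$$\mathcal B(y):=\bigcap_{i=1}^k\operatorname{bd}\mathcal F(y^i),\qquad y=(y^1,\dots,y^k).$$
We say that $\mathcal B\ne\emptyset$ *stably* at $y_0$ if $y_0\in\operatorname{int}\operatorname{dom}\mathcal B$, and that $\mathcal B=\emptyset$ *stably* if $y_0$ is exterior to $\operatorname{dom}\mathcal B$. Otherwise $y_0$ is *ill-posed*.

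A nominal block is *regular* if its solution set is bounded and $\sup_tf_t$ is finite everywhere and negative somewhere. A regular block is *saturated* in either of the following cases:

* it is a single convex inequality, perturbed in $Y_C$;
* it is linear, $\{(a_t,b_t),\ t\in T\}$ is bounded and convex, and it is perturbed in $Y_L$.

Every regular block is equivalent to a saturated one, namely $\sup_tf_t(x)\le0$.

For three saturated blocks we characterize stability by a finite certificate, a negative cycle (Theorem 7 and Corollary 8). The condition remains sufficient for all regular blocks. For $k\ge4$ saturated linear blocks in $\mathbb R^{k+5}$ we prove that stability is undecidable (Theorem 12).

Two lines of earlier work are close to these results. By polarity, common boundary points correspond to common supporting hyperplanes, which are described in [3,4] under separation hypotheses. We need no such hypothesis. Franek and Krčál [6] characterized the systems of equations that remain solvable under *continuous* perturbations. Using [1], they proved undecidability when the domain is an arbitrary complex or when additional inequalities are present. Our problem is of a different nature. Convex perturbations may be unable to destroy an intersection that continuous ones destroy (Example 1), and the continuous version of the problem in Theorem 12 is decidable (Remark 2). The idea of encoding Diophantine equations in homotopy problems comes from [1].

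Section 2 translates the problem into the language of gauges, and Section 3 relates perturbations of blocks to perturbations of convex bodies. Section 4 treats three convex blocks. Section 5 deals with the decision problem for linear blocks and with the distance to ill-posedness.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $I=[-1,1]$, and $\operatorname{extr}Q$ for the set of extreme points of $Q$. A *convex body* is a compact convex set with non-empty interior. Convex bodies carry the Hausdorff metric, and standard facts about them can be found in [13].

A tuple $(K_1,\dots,K_k)$ of convex bodies is *stable* if $\bigcap_i\operatorname{bd}\tilde K_i\neq\emptyset$ for all tuples of convex bodies $(\tilde K_1,\dots,\tilde K_k)$ in some neighborhood of it. A stable tuple has a common interior point, since otherwise we could shrink each body slightly into its interior. We take such a point as the origin.

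A *gauge* is a finite sublinear function that is positive off the origin. If $0\in\operatorname{int}K_i$, then $K_i=\{h_i\le1\}$ for a unique gauge $h_i$, which is the support function of the polar body $L_i:=K_i^\circ$. Convergence of $K_i$, convergence of $L_i$, and uniform convergence of $h_i$ on the unit sphere are equivalent. A *tie* of $(h_1,\dots,h_k)$ is a point $x\ne0$ with $h_1(x)=\dots=h_k(x)$.

**Lemma 1.** *The tie-free tuples of gauges form an open set. If $0\in\bigcap_i\operatorname{int}K_i$, then $(K_1,\dots,K_k)$ is stable if and only if $(h_1,\dots,h_k)$ does not belong to the closure of this set.*

**Proof.** Openness follows from the compactness of the sphere. The ties are exactly the positive multiples of the common boundary points. □

**Proposition 2.** (i) *If $n\ge2$, a pair of convex bodies is stable if and only if their interiors meet and neither contains the other.*

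(ii) *If $k>n$, no $k$-tuple of convex bodies in $\mathbb R^n$ is stable.*

**Proof.** We may assume that $0$ is a common interior point.

(i) If neither body contains the other, then $h_1-h_2$ takes both signs on the sphere, and so does every nearby function. Since the sphere is connected, a tie persists. If $h_1\le h_2$, then $(h_1,(1+\varepsilon)h_2)$ is tie-free for all $\varepsilon>0$.

(ii) The map $x\mapsto(h_i(x)/h_k(x))_{i<k}$ is Lipschitz on the $(n-1)$-sphere, so its image has measure zero in $\mathbb R^{k-1}$. Choose $\mu$ outside this image and close to $(1,\dots,1)$. Then $(h_1/\mu_1,\dots,h_{k-1}/\mu_{k-1},h_k)$ is tie-free. □

The next lemma is an instance of the variation diminishing property of the Gaussian kernel [10]. A sequence is *unimodal* if it is non-decreasing up to some index and non-increasing from that index on.

**Lemma 3.** *Let $(g_m)_{m\in\mathbb Z}$ be non-negative, unimodal, finitely supported and not identically zero, and let $0<q<1$. Then*
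$$G_j:=\sum_mq^{(j-m)^2}g_m,\qquad j\in\mathbb Z,$$
*attains its maximum at no more than two indices.*

**Proof.** Put $\Delta_m=g_{m+1}-g_m$, and choose $m_0$ such that $\Delta_m\ge0$ for $m<m_0$ and $\Delta_m\le0$ for $m\ge m_0$. Then
$$q^{-j^2+j(2m_0-1)}(G_{j+1}-G_j)=\sum_mq^{m^2}\Delta_m\,q^{\,j(2m_0-1-2m)}.$$
Every non-zero term on the right is strictly decreasing in $j$, and there is at least one such term. Hence the differences $G_{j+1}-G_j$ are first positive, vanish at most once, and are negative afterwards. □

## 3. Perturbations of systems and of convex bodies

The solution set of a regular block is a convex body, whose interior is the set where $\sup_tf_t<0$.

**Proposition 4.** *Let the blocks of $y_0$ be regular and put $K_i=\mathcal F(y_0^i)$.*

(i) *If $\mathcal B(y_0)=\emptyset$, then $\mathcal B=\emptyset$ stably at $y_0$.*

(ii) *If $(K_1,\dots,K_k)$ is stable, then $\mathcal B\ne\emptyset$ stably at $y_0$.*

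(iii) *The converse of* (ii) *holds if the blocks are saturated.*

**Proof.** Consider one block, with solution set $K$ and supremum function $f$. After a translation, $f(0)<0$. For $0<\eta<1$, the function $f$ is negative on the compact set $(1-\eta)K$ and positive on the compact set $(1+\eta)\operatorname{bd}K$. The same holds for the supremum function of every sufficiently close block $y$. By convexity,
$$(1-\eta)K\subset\mathcal F(y)\subset(1+\eta)K.$$
This gives (ii) and, by compactness, (i).

For (iii) we show that every convex body $\tilde K$ close to $K$ is the solution set of a close block.

First let the block be $f(x)\le0$, and let $0<\eta<-f(0)$. If $\tilde K$ is close to $K$, then $\{f\le-\eta\}\subset\tilde K\subset\{f\le\eta\}$. For each supporting half-space $a'x\le b$ of $\tilde K$, Lagrange duality gives $\mu\ge0$ such that
$$a'x-b\le\mu\,(f(x)+\eta)\quad\text{for all }x,$$
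and $\mu>0$ because $a\ne0$. Let $\tilde f$ be the supremum of $f-\eta$ and of all the functions $(a'x-b)/\mu$. Then $\tilde f$ is convex, $|\tilde f-f|\le\eta$ and $\{\tilde f\le0\}=\tilde K$.

Now let the block be linear, so that $\inf_tb_t>0$. The set $E=\{a_t/b_t,\ t\in T\}$ is bounded and convex. Its polar $K$ is bounded, so $0\in\operatorname{int}E$ and $\operatorname{cl}E=L:=K^\circ$. If $\tilde K$ is close to $K$, its polar satisfies
$$(1-\eta)L\subset\tilde L\subset(1+\eta)L\subset(1+2\eta)E.$$
Let $P$ be the Euclidean projection onto $\tilde L$, and put $\tilde a_t=b_tP((1+2\eta)a_t/b_t)$. The vectors $\tilde a_t/b_t$ fill $\tilde L$, so $\{\tilde a_t'x\le b_t,\ t\in T\}$ represents $\tilde K$. Since $P$ is non-expansive and fixes $(1-\eta)a_t/b_t$, we have $|\tilde a_t-a_t|\le4\eta|a_t|$. □

## 4. Three convex blocks

In this section $K_1,K_2,K_3\subset\mathbb R^n$ are convex bodies with $0$ in their interiors. The subscripts of $L_j$ and $h_j$ are read modulo 3. Put
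$$Q:=\operatorname{conv}(L_1\cup L_2\cup L_3)=(K_1\cap K_2\cap K_3)^\circ .$$
Its support function is $h:=\max_ih_i$. If $K_i$ is given by a regular linear block, then $L_i=\operatorname{cl}\operatorname{conv}\{a_t/b_t,\ t\in T\}$.

Each $v\in\operatorname{extr}Q$ belongs to some $L_i$. We choose one such index and call it the *color* $c(v)$.

Let $u\ne v$ be extreme points of $Q$. An integer $r\equiv c(v)-c(u)\pmod 3$ is *admissible* for $(u,v)$ if $r\le1$, or if there exist $0\le\lambda_1\le\dots\le\lambda_{r-1}\le1$ such that
$$u+\lambda_s(v-u)\in L_{c(u)+s},\qquad s=1,\dots,r-1. \tag{1}$$
Thus one can walk from $u$ to $v$ along the segment while the color advances $r$ times. If $r$ is admissible, so is $r-3$. We define the *weight*
$$w(u,v):=\sup\{r\mid r\text{ is admissible for }(u,v)\}.$$
A *negative cycle* is a finite sequence $v_0,v_1,\dots,v_m=v_0$ in $\operatorname{extr}Q$, with consecutive terms distinct, such that $\sum_{l<m}w(v_l,v_{l+1})<0$.

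**Lemma 5.** *If $[u,v]$ meets $L_1\cap L_2\cap L_3$, then $w(u,v)=+\infty$. Otherwise $-1\le w(u,v)\le3$.*

**Proof.** The first assertion and the lower bound follow from the definition. Suppose that some $r\ge4$ is admissible. Let $p_1,\dots,p_{r-1}$ be the points in (1), and put $p_0=u$ and $p_r=v$. Then $p_2\in L_{c(u)+2}$, while $p_2\in[p_0,p_3]\subset L_{c(u)}$ and $p_2\in[p_1,p_4]\subset L_{c(u)+1}$. □

**Lemma 6.** *Let $n\ge3$, let $L_1,L_2,L_3$ be polytopes, and suppose that $(h_1,h_2,h_3)$ is tie-free. Then there is a labeling $\ell:\operatorname{extr}Q\to\mathbb Z$ with the following property. Whenever $\ell(u)\le\ell(v)$, the segment from $u$ to $v$ contains points $p_j\in L_j$, for $\ell(u)\le j\le\ell(v)$, in this order (repetitions allowed).*

**Proof.** No proper face of $Q$ meets all three $L_i$, since a vector exposing it would be a tie. Assign to each oriented edge $(u,v)$ of $Q$ the number in $\{-1,0,1\}$ that is congruent to $c(v)-c(u)$. A two-dimensional face is proper, so its vertices have at most two colors, and these numbers add up to zero around it. Since $H_1(\operatorname{bd}Q)=0$, they add up to zero around every cycle of the graph of $Q$. Hence there is an integer labeling $\ell\equiv c\pmod3$ that changes by at most one along each edge. Put
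$$D_j=\operatorname{conv}\{v\in\operatorname{extr}Q\mid\ell(v)=j\}\subset L_j.$$

Start with $p_{\ell(u)}=u$. Given $p_{j-1}\in D_{j-1}\cap[u,v]$ with $j\le\ell(v)$, it suffices to show that $[p_{j-1},v]$ meets $D_j$. If not, some open half-space contains this segment and misses $D_j$. It contains $v$ and a vertex with label $j-1$.

The vertices of a polytope lying in an open half-space induce a connected subgraph: from each of them an increasing edge path leads to the face where the defining functional is maximal, and the graph of that face is connected. So the half-space also contains a vertex with label $j$, a contradiction. □

**Theorem 7.** *Let $n\ge3$, and let $K_1,K_2,K_3\subset\mathbb R^n$ be convex bodies with $0$ in their interiors. Then $(K_1,K_2,K_3)$ is stable if and only if there exists a negative cycle.*

**Proof.** First suppose that the triple is not stable, and let $v_0,\dots,v_m=v_0$ be a cycle with finite weights. We show that it is not negative.

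By Lemma 1 there are polytopes $L_i^\nu\to L_i$ whose support functions are tie-free gauges. Let $Q^\nu$ be the convex hull of their union, and let $\ell^\nu$ be given by Lemma 6. Since $Q^\nu\to Q$ and $v_l$ is extreme, there are vertices $v_l^\nu$ of $Q^\nu$ with $v_l^\nu\to v_l$. We take $v_m^\nu=v_0^\nu$. Define integers $j_l^\nu$ by
$$j_l^\nu\equiv c(v_l)\pmod 3,\qquad|j_l^\nu-\ell^\nu(v_l^\nu)|\le1.$$

We claim that, for $\nu$ large,
$$j_{l+1}^\nu-j_l^\nu\le w(v_l,v_{l+1}). \tag{2}$$
The two sides are congruent modulo 3. So, if (2) fails for infinitely many $\nu$, for those $\nu$ the left side is at least $r:=w(v_l,v_{l+1})+3\ge2$. Then
$$\ell^\nu(v_l^\nu)\le j_l^\nu+1\le j_l^\nu+r-1\le\ell^\nu(v_{l+1}^\nu).$$
By Lemma 6, the segment from $v_l^\nu$ to $v_{l+1}^\nu$ contains points of $L^\nu_{c(v_l)+s}$, for $s=1,\dots,r-1$, in this order. Passing to the limit along a subsequence, we find that $r$ is admissible, which is impossible. This proves (2). Summing (2) over $l$ shows that the cycle has non-negative weight.

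Conversely, suppose that there is no negative cycle, and fix $0<\varepsilon<1/2$. We construct a tie-free perturbation in three steps.

*Step 1: labels.* Take a finite set $V\subset\operatorname{extr}Q$ with $(1-\varepsilon)Q\subset\operatorname{conv}V$. We use the classical construction of a potential by shortest paths [14, Chapter 8]. For $v\in V$ put
$$\ell(v)=\min\Big\{c(u_0)+\sum_{l<m}w(u_l,u_{l+1})\Big\},$$
the minimum being taken over all walks $u_0,\dots,u_m=v$ in $V$ with $m\ge0$. It is finite and attained because there is no negative cycle. Moreover, $\ell\equiv c\pmod 3$ and $\ell(v)-\ell(u)\le w(u,v)$. Hence $\ell(v)-\ell(u)$ is admissible for $(u,v)$.

For every pair $u,v\in V$ with $\ell(v)-\ell(u)\ge2$, choose points as in (1) with $r=\ell(v)-\ell(u)$, and give the $s$th point the label $\ell(u)+s$. Let $P_j\subset L_j$ be the finite set of all points with label $j$, including those of $V$. Define
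$$g_j(x)=\max\{p'x\mid p\in P_j\cup\{0\}\},\qquad j\in\mathbb Z.$$
These functions are sublinear, all but finitely many vanish, and
$$0\le g_j\le h_j,\qquad\max_jg_j\ge(1-\varepsilon)h. \tag{3}$$

*Step 2: for each $x$, the sequence $(g_j(x))_j$ is unimodal.* It suffices to show that $J=\{j\mid g_j(x)>\gamma\}$ is an interval of integers for every $\gamma\ge0$. Put $V_\gamma=\{v\in V\mid v'x>\gamma\}$.

If $u,v\in V_\gamma$, the points chosen on $[u,v]$ show that $J$ contains all integers from $\ell(u)$ to $\ell(v)$. Now let $j\in J$, and take $p\in P_j$ with $p'x>\gamma$. Either $p\in V_\gamma$ and $\ell(p)=j$, or $p$ was chosen on a segment with at least one end $v\in V_\gamma$. In the latter case, the points chosen between $p$ and $v$ show that $J$ contains all integers between $j$ and $\ell(v)$. Thus $J$ is an interval.

*Step 3: smoothing.* Choose $q\in(0,1)$ with $\sum_{m\ne0}q^{m^2}\le\varepsilon$, and put
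$$G_j=\sum_mq^{(j-m)^2}g_m,\qquad\tilde h_i=\max\Big\{(1-2\varepsilon)h_i,\ \sup_{j\equiv i\ (\mathrm{mod}\ 3)}G_j\Big\}.$$
By (3), the $\tilde h_i$ are gauges satisfying $(1-2\varepsilon)h_i\le\tilde h_i\le h_i+\varepsilon h$.

Let $x\ne0$. The numbers $G_j(x)$ are positive and tend to zero as $|j|\to\infty$, so the suprema are attained. Also,
$$\max_jG_j(x)\ge(1-\varepsilon)h(x)>(1-2\varepsilon)h_i(x),\qquad i=1,2,3.$$
If $x$ were a tie of $(\tilde h_1,\tilde h_2,\tilde h_3)$, the sequence $G_j(x)$ would therefore attain its maximum in each of the three residue classes. This contradicts Step 2 and Lemma 3. Since $\varepsilon$ is arbitrary, the triple is not stable. □

In particular, the existence of a negative cycle depends neither on the choice of the colors nor on the common interior point taken as the origin. Proposition 4 now gives the result for systems.

**Corollary 8.** *Let $y_0$ consist of three regular blocks in $\mathbb R^n$, $n\ge3$. If their solution sets have a common interior point and there is a negative cycle, then $\mathcal B\ne\emptyset$ stably at $y_0$. The converse holds if the blocks are saturated.*

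The following example shows that this criterion differs from the topological one.

**Example 1.** Let $H$ be the hexagon with consecutive vertices $(0,0)$, $(2,0)$, $(3,1)$, $(2,2)$, $(0,2)$, $(-1,1)$, colored $1,2,3,1,2,3$. Consider the wedge
$$Q=\{x\in\mathbb R^3\mid(x_1,x_2)\in H,\ |x_3|\le x_2\}-(1,1,0).$$
Each vertex of $Q$ inherits the color of the corresponding vertex of $H$. The two hexagonal facets of $Q$ share an edge $e$, whose ends have colors 1 and 2. Let $L_i$ be the convex hull of $\frac12Q$, of the vertices of color $i$ and, if $i=3$, of the midpoint of $e$. Put $K_i=L_i^\circ$.

Go round a hexagonal facet in the direction of decreasing colors. The edge $e$ has weight $2$ and the other five edges have weight $-1$. So $(K_1,K_2,K_3)$ is stable.

On the other hand, the only proper faces of $Q$ that meet all three $L_i$ are $e$ and the two hexagons. Hence the zero set of
$$\Phi=(h_1-h_3)+\mathrm i\,(h_2-h_3)$$
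on the unit sphere is an arc. Its complement is simply connected, so there $\Phi=|\Phi|\mathrm e^{\mathrm i\theta}$ with $\theta$ continuous. Extend $\theta$ from $\{|\Phi|\ge\varepsilon\}$ to a continuous function $\tilde\theta$ on the sphere. Then $\max\{|\Phi|,\varepsilon\}\mathrm e^{\mathrm i\tilde\theta}$ has no zero and is within $2\varepsilon$ of $\Phi$. Thus arbitrarily small star-shaped perturbations remove all common boundary points, while small convex ones cannot.

## 5. Linear systems

Let $\{a_l'x\le b_l,\ l=1,\dots,m\}$ be a finite system with a Slater point and a bounded solution set. The same polytope is represented by the saturated block
$$\Big\{\sum_l\lambda_la_l'x\le\sum_l\lambda_lb_l,\quad\lambda\ge0,\ \sum_l\lambda_l=1\Big\}, \tag{4}$$
whose index set is a simplex. In this section the data $a_l,b_l$ are rational.

**Proposition 9.** *For $k\le3$ blocks of the form (4), with $n$ part of the input, one can decide in polynomial time whether $\mathcal B\ne\emptyset$ stably at $y_0$.*

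**Proof.** By Proposition 4, we have to test the stability of the tuple of polytopes. The case $k=1$ is trivial. The cases $k=2$ and $k>n$ follow from Proposition 2 and linear programming.

Let $k=3\le n$. A linear program finds a common interior point or shows that there is none. After a translation, $L_i$ is the convex hull of the vectors $a_l/b_l$ of the $i$th block. Further linear programs select the vertices of $Q$ among these vectors. For fixed $r$, condition (1) is a linear feasibility problem, and by Lemma 5 the values $r\le6$ determine the weight. Finally, the Bellman–Ford algorithm detects a negative cycle. □

For more blocks we use the following problem.

**(D)** *Given non-zero integer matrices $M^1,\dots,M^R$, with rows and columns indexed by $0,\dots,N$, decide whether there exist $a,b\in\mathbb Z^{N+1}$ such that $a_0=b_0=1$ and $a'M^rb=0$ for all $r$.*

This problem is undecidable. Indeed, the solvability of polynomial equations in integers is undecidable [11], and additional unknowns reduce any such equation to a quadratic system. As in [1, Lemma 2.1], the equations $a_ib_0-a_0b_i=0$ force $a=b$, after which every quadratic equation has the form $a'Mb=0$.

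We first associate a three-dimensional complex with an instance of (D). Cohomology has integer coefficients. Let $\Gamma$ be a bouquet of oriented circles $C_0,\dots,C_N$, so that $H^1(\Gamma)=\mathbb Z^{N+1}$. We define a disjoint union $W=W^0\sqcup\dots\sqcup W^R$ and maps $\alpha,\beta:W\to\Gamma$ as follows.

* $W^0$ consists of two oriented circles. On the first, $\alpha$ has degree one onto $C_0$ and $\beta$ is constant. On the second, their roles are exchanged.
* For $r\ge1$, $W^r$ is a connected sum of oriented tori, $|M^r_{ij}|$ of them for each pair $(i,j)$. Collapse it onto the bouquet of these tori. On a torus belonging to $(i,j)$, let $\alpha$ be the first projection onto $C_i$, reversed if $M^r_{ij}<0$, and let $\beta$ be the second projection onto $C_j$.

Then $\alpha^*a-\beta^*b$ has degrees $(a_0,-b_0)$ on $W^0$, and
$$\langle\alpha^*a\smile\beta^*b,[W^r]\rangle=a'M^rb,\qquad r\ge1. \tag{5}$$

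Replace $\alpha$ and $\beta$ by simplicial approximations. Let $X$ be obtained from $W\times[-2,2]$ by attaching the simplicial mapping cylinder of $\alpha$ at level $2$ and that of $\beta$ at level $-2$. Let $\tau:X\to[-2,2]$ be the level, extended as a constant on each cylinder. The sets $X_+=\{\tau\ge0\}$ and $X_-=\{\tau\le0\}$ meet in $W=W\times\{0\}$. Each of them deformation retracts onto a copy of $\Gamma$, and the inclusions of $W$ correspond to $\alpha$ and $\beta$, respectively.

We shall use two classical facts [15]. Homotopy classes of maps from a finite complex to $\mathbb C\setminus\{0\}$ correspond bijectively to its first cohomology classes. A map from a finite three-dimensional complex to $S^3$ is null-homotopic if and only if it induces zero on $H^3$ (Hopf's theorem).

**Lemma 10.** *Let $v:X\to\mathbb C$ be continuous and without zeros on $W$, and let $[v]\in H^1(W)$ be the class of its restriction. The map $(\tau,v):X\to(\mathbb R\times\mathbb C)\setminus\{0\}$ is null-homotopic if and only if $[v]=\alpha^*a-\beta^*b$ for some $a,b\in\mathbb Z^{N+1}$ such that $a'M^rb=0$ for all $r$.*

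**Proof.** Call a continuous map $\zeta=(\zeta_1,\zeta_2):X\to\mathbb C^2\setminus\{0\}$ *adapted* if $|\zeta_1|-|\zeta_2|$ has everywhere the same sign as $\tau$. Then $\zeta_1$ has no zero on $X_+$ and $\zeta_2$ has none on $X_-$, so they define classes $a,b\in H^1(\Gamma)$.

The map $\zeta/|\zeta|$ sends $X_+$ and $X_-$ into the solid tori $\{|\zeta_1|\ge|\zeta_2|\}$ and $\{|\zeta_1|\le|\zeta_2|\}$ of $S^3$. On their common boundary, take the product of the classes of the two coordinates. Its Mayer–Vietoris coboundary generates $H^3(S^3)$. By naturality, this generator pulls back to the image of $\alpha^*a\smile\beta^*b$ under the coboundary $H^2(W)\to H^3(X)$. The latter is injective because $H^2(X_\pm)=0$. By Hopf's theorem and (5),
$$\zeta\text{ is null-homotopic}\iff a'M^rb=0\text{ for all }r. \tag{6}$$

Consider the Hopf fibration
$$\pi:\mathbb C^2\setminus\{0\}\to(\mathbb R\times\mathbb C)\setminus\{0\},\qquad\pi(\zeta)=(|\zeta_1|^2-|\zeta_2|^2,\ 2\zeta_1\bar\zeta_2).$$
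If $(\tau,v)$ is null-homotopic, homotopy lifting gives a null-homotopic $\zeta$ with $\pi\circ\zeta=(\tau,v)$. This lift is adapted and $[v]=\alpha^*a-\beta^*b$, so (6) gives the conclusion.

Conversely, let $a,b$ be as in the statement. By Tietze's theorem there is a map $\zeta_1$ from $X$ to the closed unit disc which has modulus one exactly on $X_+$ and represents $a$ there. Choose $\zeta_2$ in the same way for $X_-$ and $b$. Then $\zeta$ is adapted, and null-homotopic by (6).

The first component of $\pi\circ\zeta$ has the sign of $\tau$, so it can be deformed linearly into $\tau$. Its second component is homotopic to $v$ on $W$ through maps without zeros, and Tietze's theorem extends this to a homotopy between the two maps on $X$. Hence $(\tau,v)$ is homotopic to $\pi\circ\zeta$. □

The next construction uses convexity to make the function $\tau$ rigid, while $v$ remains free on $W^1,\dots,W^R$.

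**Proposition 11.** *For each $k\ge4$ there is an algorithm which transforms an instance of* (D) *into gauges $H_1,\dots,H_k$ on $\mathbb R^{k+5}$. Each $H_i$ is a maximum of finitely many rational linear forms, $H_i\ge\|\cdot\|$, and the tuple has a tie. Moreover:*

(i) *If the instance has a solution, then $(H_1,\dots,H_k)$ is a limit of tie-free tuples of gauges.*

(ii) *If it has none, then every tuple of gauges with $|\tilde H_i-H_i|\le\frac1{100}\|\cdot\|$ has a tie.*

**Proof.** *Construction.* All the piecewise linear (PL) constructions below are standard [12] and can be carried out effectively with rational coordinates.

Let $\Sigma\subset\mathbb C$ be the boundary of the square $I^2$. Take a PL map $u_0:W^0\to\Sigma$ of degrees $(1,-1)$. Choose a PL map $u:X\to\mathbb C$ that equals $u_0$ on every level of $W^0\times[-2,2]$ and vanishes on $W^r\times[-2,2]$ for $r\ge1$.

Embed $X$ in $\operatorname{int}I^7$ by placing its vertices in general position. Let $\Omega\subset\operatorname{int}I^7$ be a regular neighborhood of $X$, with a PL retraction $\varrho:\Omega\to X$. Extend $\tau\circ\varrho$ and $u\circ\varrho$ to PL functions on $I^7$, still denoted by $\tau$ and $u$. For $(\xi,t)\in I^7\times I$ put
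$$\gamma_1=t+\tau(\xi),\qquad\gamma_2=-\gamma_1,\qquad\gamma_3=\operatorname{Re}u(\xi),\qquad\gamma_4=\operatorname{Im}u(\xi).$$
Take an integer $C>2\max_i\max|\gamma_i|$, and a PL function $\varphi$ on $I^7$ equal to $-C$ on $X$ and to $C$ outside $\operatorname{int}\Omega$. Put
$$\gamma_0=\max\{\varphi(\xi),\,C(2|t|-1)\},\qquad U=\Omega\times I.$$
For $i=1,\dots,4$ we have
$$\gamma_0<\gamma_i\ \text{ on }X\times[-\tfrac14,\tfrac14],\qquad\gamma_0>\gamma_i\ \text{ on }I^8\setminus\operatorname{int}U. \tag{7}$$

There is a convex PL function $\psi(\xi)$, independent of $t$, such that $\psi+\gamma_i$ is convex on $I^8$ for $i=0,\dots,4$. To obtain it, triangulate $I^7$ so that $\tau$, $u$ and $\varphi$ are affine on each simplex, and take a large multiple of the sum of the absolute values of the affine equations of the six-dimensional simplices.

Write the points of $\mathbb R^9$ as $x=(\xi,t,z)$, and identify $I^8$ with the facet $z=1$ of $S:=\operatorname{bd}I^9$. Let $e_i$ be the maximum of the linear forms obtained by homogenizing the affine pieces of $\psi+\gamma_i$. The sublinear function $\kappa(x)=\max\{0,\|(\xi,t)\|-z\}$ vanishes on $S$ exactly on $I^8$. Define
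$$h_i=\max\{e_0+\Lambda\kappa,\ e_i\}+\Lambda(\kappa+|z|),\qquad i=1,\dots,4.$$
By (7) and compactness, for all large integers $\Lambda$ we have $h_i\ge2$ on $S$, and $e_0+\Lambda\kappa>e_i$ on $S\setminus\operatorname{int}U$, for $i=1,\dots,4$. These conditions can be checked by linear programming, so such a $\Lambda$ can be found. Then
$$h_i=\psi+\Lambda+\max\{\gamma_0,\gamma_i\}\ \text{ on }I^8,\qquad h_1=h_2=h_3=h_4\ \text{ on }S\setminus U. \tag{8}$$

Finally, add variables $s=(s_5,\dots,s_k)$, absent if $k=4$, and put
$$H_i(x,s)=\max\{h_i(x),2\|s\|\}\quad(i\le4),\qquad H_j=H_1+s_j\quad(j\ge5). \tag{9}$$
These are polyhedral gauges with $H_i\ge\|\cdot\|$. Their ties are the points $(x,0)$ such that $x$ is a tie of $(h_1,\dots,h_4)$, and such points exist by (8).

*Proof of* (i). Let $a,b$ solve the instance. Choose $v_0:W\to\Sigma$ representing $\alpha^*a-\beta^*b$, with $v_0=u_0$ on $W^0$. Let $v:X\to\mathbb C$ be continuous and equal to $v_0$ on every level of $W\times[-2,2]$. On $U$ consider the map
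$$(\sigma,\hat v)(\xi,t)=\big(t+\tau(\xi),\ v(\varrho(\xi))\big).$$
If $\sigma=0$, then $|\tau(\xi)|\le1$, so $\hat v\in\Sigma$. Thus the map has no zero. Contracting $t$ to $0$ deforms it into $(\tau,v)\circ\varrho$, which is null-homotopic by Lemma 10. By the homotopy extension property, $(\sigma,\hat v)$ extends to a continuous map on $S$ without zeros. Put
$$\chi=(\sigma,\,-\sigma,\,\operatorname{Re}\hat v,\,\operatorname{Im}\hat v).$$

We claim that there is $\eta>0$ such that, for each $x\in S$, some indices $i,j$ satisfy
$$h_i(x)\ge h_j(x)\quad\text{and}\quad\chi_i(x)\ge\chi_j(x)+\eta. \tag{10}$$
Outside $U$ this follows from (8), because $\max_i\chi_i-\min_i\chi_i$ has a positive minimum on $S$. On $U$ it suffices, by (8), to find $i,j$ with $\gamma_i\ge\gamma_j$ and $\chi_i\ge\chi_j+1$.

If $|\sigma|\ge\frac12$, the indices 1 and 2 do this in a suitable order. Otherwise $|\tau(\xi)|<\frac32$, so $\hat v\in\Sigma$ and $u(\xi)\in\{0,\hat v\}$. Hence some $l\in\{3,4\}$ has $|\chi_l|=1$ and $\gamma_l\in\{0,\chi_l\}$. If $\chi_l=1$, take $i=l$ and $j\in\{1,2\}$ with $\gamma_j=\chi_j\le0$. If $\chi_l=-1$, take $j=l$ and $i\in\{1,2\}$ with $\gamma_i=\chi_i\ge0$. This proves (10).

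Approximate each $\chi_i$ on $S$, within $\eta/3$, by a positively homogeneous function that is smooth off the origin. Adding the same large multiple of the Euclidean norm to the four approximations gives gauges $\tilde\chi_i$. By (10), the gauges $h_i+\varepsilon\tilde\chi_i$ are tie-free for every $\varepsilon>0$. Substituting them for $h_i$ in (9) proves (i).

*Proof of* (ii). Let $\varepsilon=1/100$, and suppose that the gauges $\tilde H_i$ are tie-free, with $\theta_i:=\tilde H_i-H_i$ satisfying $|\theta_i|\le\varepsilon\|\cdot\|$. We produce a solution of the instance.

We work on $I^8\times I^{k-4}$, with $z=1$. There $|\theta_i|\le\varepsilon$, and $H_i=h_i$ for $i\le4$. Each $H_i$ is affine in $s$. By (7) and (8), for fixed $\xi\in X$ it is affine in $(t,s)$ on $[-\frac14,\frac14]\times I^{k-4}$. Hence $\theta_i$ is convex in the same variables. Since a convex function bounded by $\varepsilon$ is $2\varepsilon/\delta$-Lipschitz at distance $\delta$ from the boundary of its domain, we obtain, in the Chebyshev norm:

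* for all $(\xi,t)$, $\theta_i$ is $4\varepsilon$-Lipschitz in $s$ on $\frac12I^{k-4}$;
* for $\xi\in X$, $\theta_i$ is $16\varepsilon$-Lipschitz in $(t,s)$ on $[-\frac18,\frac18]\times\frac12I^{k-4}$.

The equations $\tilde H_j=\tilde H_1$, $j\ge5$, read $s_j=\theta_1-\theta_j$. By the contraction principle they have a unique solution $s(\xi,t)\in\frac12I^{k-4}$, which is continuous on $I^8$. For $\xi\in X$ and $|t|\le\frac18$, its increments in $t$ satisfy
$$\|\Delta s\|\le32\varepsilon\max\{|\Delta t|,\|\Delta s\|\},$$
so $\|\Delta s\|\le|\Delta t|$.

Substitute $s(\xi,t)$ into $\tilde H_1,\dots,\tilde H_4$. We obtain continuous functions $\tilde h_1,\dots,\tilde h_4$ on $I^8$ which are nowhere all equal. Put
$$\tilde\sigma=\frac{\tilde h_1-\tilde h_2}2,\qquad\tilde u=\Big(\tilde h_3-\frac{\tilde h_1+\tilde h_2}2\Big)+\mathrm i\Big(\tilde h_4-\frac{\tilde h_1+\tilde h_2}2\Big).$$
Then $(\tilde\sigma,\tilde u)$ has no zero on $I^8$. For $\xi\in X$ and $|t|\le\frac18$, (7) and (8) give
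$$\tilde\sigma=t+\tau(\xi)+\theta(\xi,t),\qquad|\tilde u-u(\xi)|\le4\varepsilon,$$
where $|\theta|\le\varepsilon$ and $\theta$ is $16\varepsilon$-Lipschitz in $t$. The contraction $t\mapsto-\theta(\xi,t)$ of $[-\frac18,\frac18]$ has a fixed point $t(\xi)$, which depends continuously on $\xi\in X$.

Put $v(\xi)=\tilde u(\xi,t(\xi))$. Then
$$(\tau,v)(\xi)=(\tilde\sigma,\tilde u)(\xi,t(\xi)),\qquad\xi\in X.$$
So $(\tau,v)$ factors through a map without zeros on the cube $I^8$, and it is null-homotopic. Lemma 10 gives $a,b$ with $[v]=\alpha^*a-\beta^*b$ and $a'M^rb=0$ for all $r$. On $W^0$ we have $|v-u_0|<1\le|u_0|$, so $v$ has degrees $(1,-1)$ there. Thus $a_0=b_0=1$. □

Finally, we consider the distance to ill-posedness, $d(y_0,\operatorname{bd}\operatorname{dom}\mathcal B)$. For the intersection of the solution sets themselves, [8, Section 5] gives effective formulae. The next theorem excludes them for the boundaries.

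**Theorem 12.** *Let $k\ge4$ and $n=k+5$, and consider the parameters $y_0$ formed by $k$ rational blocks of the form (4) with $\mathcal B(y_0)\neq\emptyset$.*

(i) *No algorithm decides whether $\mathcal B\ne\emptyset$ stably at $y_0$. Equivalently, the stability of $k$-tuples of full-dimensional rational polytopes in $\mathbb R^n$ is undecidable.*

(ii) *No algorithm distinguishes the parameters whose distance to ill-posedness is $0$ from those whose distance is at least $1$.*

**Proof.** Given an instance of (D), write the gauges of Proposition 11 as $H_i(x)=\max_la_{il}'x$, $x\in\mathbb R^n$. Let $y_0^i$ be the block (4) generated by the inequalities $a_{il}'x\le1$. Then $\mathcal B(y_0)\ne\emptyset$. By Lemma 1 and Propositions 4 and 11, $y_0$ is ill-posed if and only if the instance has a solution. This proves (i).

Put $A=\max_{i,l}\|a_{il}\|$ and $\delta=1/(200\,n\,(1+A))$. A perturbation of size at most $\delta$ turns a constraint $a'x\le1$ into one equivalent to $\tilde a'x\le1$, with $\|\tilde a-a\|\le2\delta(1+A)$. The perturbed solution sets are therefore of the form $\{\tilde H_i\le1\}$, with $\tilde H_i$ sublinear and $|\tilde H_i-H_i|\le\frac1{100}\|\cdot\|$. These functions are gauges because $H_i\ge\|\cdot\|$.

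If the instance has no solution, Proposition 11(ii) shows that the distance to ill-posedness is at least $\delta$. Multiplying all the constraints by $1/\delta$ multiplies this distance by $1/\delta$, which proves (ii). □

**Remark 1.** The infinite index sets are essential. For ordinary linear systems perturbed in $Y_L$, the stability of $\mathcal B\ne\emptyset$ is a first-order sentence over the reals, so it is decidable by Tarski's theorem [16]. In particular, the saturation hypothesis cannot be removed from Proposition 4(iii).

**Remark 2.** The convexity of the perturbations is essential as well. Take $k\ge4$ rational polyhedral gauges having a tie, and allow all continuous positively homogeneous perturbations. Restrict $(h_i-h_k)_{i<k}$ to the part of $\operatorname{bd}I^n$ where its norm is at least a sufficiently small $\varepsilon>0$. By [6, Lemma 3.3], the ties can be removed by arbitrarily small perturbations exactly when this restriction extends without zeros to $\operatorname{bd}I^n$. Since its domain omits a point of this sphere, that happens exactly when it is null-homotopic in $\mathbb R^{k-1}\setminus\{0\}$. Homotopy of simplicial maps into a finite simply connected complex is decidable [5, Theorem A].

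**Remark 3.** Proposition 9 and Theorem 12 show that four is the least number of blocks for which the problem is undecidable. We do not claim that the dimension $k+5$ is optimal. For $k\ge4$, Proposition 2 settles $n<k$, and the range $k\le n\le k+4$ remains open.
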